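\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\BR}{\mathbb R}
\newcommand{\BZ}{\mathbb Z}
\newcommand{\BE}{\mathbb E}
\newcommand{\BP}{\mathbb P}
\newcommand{\CV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\rad}{\operatorname{rad}}

\title{Which Inputs Are Informative under Arbitrary Stationary Noise?
The Optimal Size of Finite-Sample Confidence Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter determines how small a confidence region for a linear regression
can be if it must keep its coverage under every stationary noise. The
regressors are deterministic, and their energy is only required not to be
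concentrated at an end of the record. The optimal radius is, up to constants,
the least-squares radius plus a mimicry index. This is a generalized
singular value which measures how well one signal can imitate a model output
from a periodic set of starting times. We prove the lower bound for all
methods, and the upper bound for an ellipsoid around the least-squares
estimate. In the prediction-error norm the bounds match at each confidence
level, apart from a boundary case. For arbitrary linear functions of the
parameters they give a necessary and sufficient excitation condition for
consistency at all levels. For example, for an FIR model of order $d$ driven by
a maximum-length binary sequence of period $N$, regions of confidence below
$1-d/N$ can shrink at the rate $n^{-1/2}$, while no method is consistent above
this level.
\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{D}{eciding} whether an experiment is informative is the first
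step of system identification. The classical answer is persistent excitation,
and it comes with confidence ellipsoids whose coverage is asymptotic
\cite{ljung}. Finite-sample coverage is provided by Sign-Perturbed Sums (SPS)
\cite{sps}, and more generally by data perturbation methods \cite{dp}. The
consistency and the sample complexity of SPS were established in
\cite{weyer,complexity}.

Szentp\'eteri and Cs\'aji \cite{rps} studied Residual-Permuted Sums (RPS), which
replace the symmetry assumption of SPS by i.i.d.\ noise, and proved uniform
strong consistency. Recent extensions allow noise that is invariant under a
known compact group \cite{snlls}. Colored noise of unknown structure is not of
this kind. It can be handled by randomizing the input \cite{cko}, or
asymptotically for stationary random regressors, see \cite{hamadou} for a recent
method. Many experiments, however, use fixed inputs, such as steps, multisines
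and periodic binary sequences.

The natural replacement of the i.i.d.\ assumption is stationarity, with time
shifts in the role of permutations. Harris \cite{harris} and Yuan and Shou
\cite{yuan} gave shift tests of independence that are valid for any stationary
series. For fixed regressors, the closest work is that of P\"otscher and
Preinerstorfer \cite{pp16,pp18,pp19}. For stationary Gaussian and related
errors, they showed that common autocorrelation-robust tests can have size one,
and gave design conditions under which a finite critical value controls the
size of $F$-type tests. These results do not determine the smallest region that
an arbitrary method can achieve, nor which inputs allow consistency when the
noise is only known to be stationary.

In this letter we answer these two questions. We introduce the mimicry index of
the regressors and prove that it governs the optimal radius
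(Theorems~\ref{thm:upper} and~\ref{thm:lower}). The upper bound is achieved by
the ellipsoidal outer-approximation of a shift-based relative of RPS, which we
call Residual-Shifted Sums (RSS). The coverage of RSS is an easy combination of
the shift test with the random-position device of Besag and Clifford
\cite{besag}. The main work is an inverse theorem: if a sequence resembles a
model output from a positive fraction of starting times, then, with only a
constant loss of accuracy, an exponential polynomial does so from a periodic set
of starting times. Finally, we derive the resulting excitation conditions and
evaluate them for standard inputs.

\section{Problem Setting}
This section describes the model, the assumptions and the quantity that will
determine the optimal size.

\subsection{Data Generation}
We observe
\begin{equation}
Y_t=\varphi_t\tr\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},
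\end{equation}
with deterministic $\varphi_t\in\BR^d$. Random regressors that are independent
of the noise are covered by conditioning. The matrix $\Phi$ with rows
$\varphi_t\tr$ is assumed to have rank $d$. Let $\CV$ be its column space,
$\Phi^+$ its pseudoinverse, $\Pi\doteq\Phi\Phi^+$ and $\Pi^\perp\doteq I-\Pi$.
The least-squares (LS) estimate is $\hat\theta_n\doteq\Phi^+Y$, where
$Y\doteq(Y_1,\dots,Y_n)\tr$.

A nonzero matrix $\Gamma$ with $d$ columns specifies what is of interest. The
radius of a region $\mathcal D$ and the LS radius are
\begin{equation}
\rad(\mathcal D)\doteq\sup_{\theta\in\mathcal D}\|\Gamma(\theta-\theta^*)\|,
\qquad \nu_n\doteq\|\Gamma\Phi^+\|,
\end{equation}
with Euclidean and operator norms. The choice $\Gamma=I$ gives the parameter
error, a row vector gives one linear function, and $\Gamma=\Phi$ gives the
prediction-error norm.

For a sequence $x$ on $\BZ$, let $(Sx)_t\doteq x_{t+1}$, and call
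$x^{(k)}\doteq(x_{k+1},\dots,x_{k+n})\tr$ its $k$th \emph{window}. Let
$I_h\doteq\{t\in[n]:t+h\in[n]\}$. Intervals of time consist of integers. We use
$0/0\doteq0$ and $a/0\doteq\infty$ for $a>0$.

\subsection{Assumptions}
\noindent\textbf{A1.} \emph{The noise $\{W_t\}_{t\in\BZ}$ is strictly stationary.}

\smallskip
No mixing, ergodicity, symmetry or moment condition is imposed. Fix
$\alpha\in(0,1)$. A possibly randomized region computed from $Y$ is
\emph{$\alpha$-valid} if it contains $\theta^*$ with probability at least
$1-\alpha$, for every $\theta^*$ and every noise satisfying A1.

\smallskip
\noindent\textbf{A2.} \emph{For a constant $\kappa$ and an integer $m$ with
$n/\kappa\le m\le n/2$, we have
$\kappa^2\sum_{t\in I_h}\varphi_t\varphi_t\tr\succeq\Phi\tr\Phi$ for $h=\pm m$,
and hence for all $|h|\le m$.}

\smallskip
Thus no model output has almost all its energy in the first $m$ or in the last
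$m$ samples. This holds for large $n$ for persistently exciting quasi-stationary
regressors and for polynomial trends.

\smallskip
\noindent\textbf{A3.} \emph{We have $\BE[W^{(0)}(W^{(0)})\tr]\preceq\sigma^2I$
for some unknown $\sigma$.}

\smallskip
This holds for zero-mean noise with a bounded spectral density. A2 and A3 are
used only for statements about size.

\subsection{The Mimicry Index}
A nonempty set $\Lambda\subseteq\BZ$ is \emph{periodic} with period $P$ if
$\Lambda+P=\Lambda$. Its \emph{density} is $|\Lambda\cap[0,P)|/P$, and its
\emph{mimicry index} is given by
\begin{equation}\label{eq:mu}
\mu_n(\Lambda)^2\doteq\sup_{y}\;
\frac{\sum_{k\in\Lambda\cap[0,m)}\|\Gamma\Phi^+y^{(k)}\|^2}
     {\sum_{k\in\Lambda\cap[0,m)}\|\Pi^\perp y^{(k)}\|^2},
\end{equation}
where $y$ ranges over real sequences. This is the largest generalized
eigenvalue of two explicit matrices of size $n+m-1$. It is large if one signal
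gives a large estimate and a small residual when the recording starts at a time
in $\Lambda$.

\section{The Residual-Shifted Sums Algorithm}
For $|h|<m$, let $\Pi_h$ be the orthogonal projector of $\BR^n$ onto the column
space of the $n\times2d$ matrix whose $t$th row is
$(\varphi_t\tr,\varphi_{t+h}\tr)$ for $t\in I_h$, and zero otherwise. For
$v\in\BR^n$ define
\begin{equation}
s(v)^2\doteq\frac1m\sum_{|h|<m}\|\Pi_h\Pi^\perp v\|^2,\qquad
T(v)\doteq\frac{\|\Gamma\Phi^+v\|}{s(v)}.
\end{equation}
So $s(v)$ measures how much of the LS residual is explained by shifted
regressors. Algorithms~\ref{alg:init} and~\ref{alg:ind} rank $T$ over $m$ windows
of the prediction errors. They need $m-1$ additional data points on each side of
$[n]$. The ellipsoid of Section~\ref{sec:eoa} will not need these.

\begin{algorithm}[h]
\caption{Pseudocode: RSS-Initialization\,$(\alpha,m)$}\label{alg:init}
\begin{algorithmic}[1]
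\STATE Set $q\doteq\lfloor\alpha m\rfloor$ and compute the projectors $\Pi_h$.
\STATE Draw $J$ uniformly from $[0,m)$, independently of the data.
\end{algorithmic}
\end{algorithm}
\begin{algorithm}[h]
\caption{Pseudocode: RSS-Indicator\,$(\theta)$}\label{alg:ind}
\begin{algorithmic}[1]
\STATE Form $\varepsilon_t\doteq Y_t-\varphi_t\tr\theta$ for $2-m\le t\le n+m-1$.
\STATE Evaluate $T_i\doteq T(\varepsilon^{(i-J)})$ for $i\in[0,m)$.
\STATE Sort the $T_i$ increasingly, breaking ties by the index $i$.
\STATE Return 1 if the rank of $T_J$ is at most $m-q$, and 0 otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Exact coverage of RSS confidence regions}
Let $\mathcal C_n$ be the set of parameters for which the indicator returns 1.

\begin{theorem}\label{thm:exact}
Under A1, $\BP(\theta^*\in\mathcal C_n)=1-q/m$.
\end{theorem}
\begin{proof}
For $\theta=\theta^*$, the vector $(T_0,\dots,T_{m-1})$ is a fixed function of
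$(W_{1-J},\dots,W_{n+m-1-J})$. By A1 its conditional law given $J$ does not
depend on $J$. Hence it is independent of $J$, and the rank of its $J$th entry
is uniform on $[m]$.
\end{proof}

\section{Ellipsoidal Outer-Approximation}\label{sec:eoa}
Let $L_n$ be the supremum, over all real sequences $x$, of the $(q+1)$th largest
of $T(x^{(0)}),\dots,T(x^{(m-1)})$. It does not depend on the outputs. Define
\begin{equation}
\mathcal E_n\doteq\{\theta:\|\Gamma(\theta-\hat\theta_n)\|\le L_n\,s(Y)\},
\end{equation}
with $\mathcal E_n\doteq\BR^d$ if $L_n=\infty$.

To study $L_n$, fix a sequence $x$, and for $k\in[0,m)$ write
\[
u_k\doteq\Pi x^{(k)},\quad e_k\doteq\Pi^\perp x^{(k)},\quad
s_k\doteq s(x^{(k)}),\quad a_k\doteq\|\Gamma\Phi^+x^{(k)}\|.
\]
The distance of two fitted signals on their common time instants is given by
\[
\Delta(k,k')^2\doteq\sum_{t\in I_h}\big(u_k(t+h)-u_{k'}(t)\big)^2,
\qquad h=k'-k .
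\]
We say that $k$ and $k'$ \emph{$K$-agree} if $\Delta(k,k')\le K(s_k+s_{k'})$.

\begin{lemma}\label{lem:agree}
We have $\Delta(k,k')\le\|\Pi_he_{k'}\|+\|\Pi_{-h}e_k\|$. For every $K>0$, all
but at most $2m^2/K^2$ ordered pairs $K$-agree.
\end{lemma}
\begin{proof}
For $t\in I_h$ put $v(t)\doteq u_k(t+h)-u_{k'}(t)=e_{k'}(t)-e_k(t+h)$ and
$v'(t+h)\doteq v(t)$. Set the other entries of $v,v'\in\BR^n$ to zero. Then
$\Pi_hv=v$, $\Pi_{-h}v'=v'$ and
$\|v\|^2=\langle v,e_{k'}\rangle-\langle v',e_k\rangle$. The Cauchy--Schwarz
inequality gives the first claim. For each $k$, at most $m/K^2$ lags satisfy
$\|\Pi_he_k\|>Ks_k$, which gives the second.
\end{proof}

Let $\gamma_h=\gamma_{-h}$ be the largest number such that, for all
$\theta,\theta'$,
\[
\sum_{t\in I_h}(\varphi_{t+h}\tr\theta-\varphi_t\tr\theta')^2
\ge\gamma_h(\|\Gamma\theta\|^2+\|\Gamma\theta'\|^2),
\]
and let $\bar\gamma$ be the sum of the $q$ smallest of the $\gamma_h$, $0<|h|<m$.

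\begin{theorem}\label{thm:eoa}
The ellipsoid $\mathcal E_n$ contains $\mathcal C_n$ and is $\alpha$-valid. If
$\bar\gamma>0$, then $L_n^2\le2m/\bar\gamma$. Under A3,
\begin{equation}\label{eq:rad}
\big(\BE\,\rad(\mathcal E_n)^2\big)^{1/2}\le\sigma\sqrt d\,(\nu_n+2L_n).
\end{equation}
\end{theorem}
\begin{proof}
If $\theta\in\mathcal C_n$, then at least $q+1$ of the $T_i$ are not smaller than
$T_J$. Hence $L_n\ge T_J=\|\Gamma(\hat\theta_n-\theta)\|/s(Y)$. Validity follows
from Theorem~\ref{thm:exact}. Its proof involves only the noise, so it does not
matter whether the additional data are recorded.

Suppose that $a_k>\lambda s_k$ on a set $B$ of $q+1$ indices. By
Lemma~\ref{lem:agree},
$\gamma_h(a_k^2+a_{k'}^2)\le2\|\Pi_he_{k'}\|^2+2\|\Pi_{-h}e_k\|^2$. Summing over
ordered pairs of distinct elements of $B$ gives
$2\bar\gamma\sum_Ba_k^2\le4m\sum_Bs_k^2$, so $\lambda^2\le2m/\bar\gamma$.

Finally, $\rad(\mathcal E_n)\le\nu_n\|\Pi W^{(0)}\|+L_ns(W^{(0)})$. As $\Pi_h$ has
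rank at most $2d$, A3 gives $\BE\,s(W^{(0)})^2\le4d\sigma^2$ and
$\BE\|\Pi W^{(0)}\|^2\le d\sigma^2$.
\end{proof}

Replacing $L_n$ by $\sqrt{2m/\bar\gamma}$ gives a fully explicit valid
ellipsoid. This bound compares only two windows at a time. For $\Gamma=\Phi$ it
is void when $\CV$ intersects each of its shifts nontrivially, although small
regions may still exist. The next section gives the sharp bound.

\section{Size of RSS Regions}
We first prove two lemmas on recurrences, then the inverse theorem, and finally
the upper bound. A2 is assumed throughout.

\subsection{Recurrence lemmas}

\begin{lemma}\label{lem:prop}
Let $p(z)=\sum_{j=0}^Dp_jz^j$, where $D$, all $|p_j|$, $1/|p_0|$ and $1/|p_D|$ are
at most $M$. Let $h\ge n/M$, let $F$ be a vector sequence with $p(S^h)F=0$, and
let $\Lambda+h=\Lambda$. If $I,I'\subseteq[-Mn,Mn]$ are intervals and $|I|\ge Dh$,
then
\[
\sum_{k\in\Lambda\cap I'}\|F_k\|^2\le C(M)\sum_{k\in\Lambda\cap I}\|F_k\|^2 .
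\]
\end{lemma}
\begin{proof}
Run the recurrence forward or backward for at most $2M^2$ steps. This writes
$F_k$ as a combination, with bounded coefficients, of $D$ values $F_{k'}$ with
$k'\in I$ and $k'\equiv k\pmod h$. Each $k'$ is used for boundedly many $k\in I'$.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $n/M\le h\le m/(d+1)$, and suppose that
$\|\Pi^\perp x^{(k_0+jh)}\|\le\tau$ for $j=0,\dots,d+1$. Then there are a real
polynomial $p$ of degree $d+1$, with $p_0=p_{d+1}=1$ and $|p_j|\le C$, and a real
sequence $x'$ with $p(S^h)x'=0$ on $\BZ$, such that $x-x'$ has norm at most $C\tau$
on $[k_0+1,k_0+n+(d+1)h]$. Here $C=C(d,\kappa,M)$.
\end{lemma}
\begin{proof}
Let $v_j\doteq\Pi x^{(k_0+jh)}$. For $v\in\CV$, let $Av\in\CV$ be the LS fit of
$v(\cdot+h)$ on $I_h$. By A2, $A$ is a well-defined linear map with
$\|A\|\le\kappa$ and $\|Av_j-v_{j+1}\|\le2\kappa\tau$. Its characteristic
polynomial $p^+$ is monic with bounded coefficients. The Cayley--Hamilton theorem
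applied to $v_1$ gives $\|\sum_{j=0}^dp_j^+v_{j+1}\|=O(\tau)$. The same argument
with $-h$ gives a monic $p^-$ with $\|\sum_{j=0}^dp_j^-v_{d-j}\|=O(\tau)$.

The sum of these two combinations is $\sum_{j=0}^{d+1}p_jv_j$ with
$p_0=p_{d+1}=1$. Hence $r\doteq p(S^h)x$ has norm $O(\tau)$ on $[k_0+1,k_0+n]$. Let
$x'$ be the solution of $p(S^h)x'=0$ that equals $x$ on $[k_0+1,k_0+(d+1)h]$. Then
$x-x'$ solves the recurrence with input $r$ and zero initial values. The claim
follows by induction over at most $M+1$ blocks of length $h$.
\end{proof}

\subsection{The inverse theorem}
The upper bound will be proved by contradiction. We therefore consider a
sequence of instances $(n,m,\Phi,\Gamma,x)$ with $n\to\infty$ and fixed $d,\kappa$.
All objects may depend on the instance, unless they are called fixed. The symbols
$O$ and $o$ refer to this sequence and are uniform in $k$.

A set $B\subseteq[0,2m)$ is \emph{dense} if $\liminf|B|/m>0$. By
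Lemma~\ref{lem:agree}, from any two dense subsets of $[0,m)$ we can choose one
element each so that the two $O(1)$-agree.

A sequence $y$ is \emph{tame} if $\prod_{i=1}^D(S-z_i)y=0$ for a fixed $D$ and
complex $z_i$ with $|z_i|^{\pm m}=O(1)$. Sums and real parts of tame sequences
are tame. Lemma~\ref{lem:prop} applies to a tame $y$, with $h=\lfloor m/D\rfloor$
and $p(z)=\prod_i(z-z_i^h)$. Thus its norm on any subinterval of $[1,2n]$ of length
$m$ controls its norm on $[1,2n]$.

The next lemma is a discrete relative of the Tur\'an--Nazarov inequality
\cite{nazarov}. Residue classes appear for the same reason as in the
Skolem--Mahler--Lech theorem \cite{everest}.

\begin{lemma}\label{lem:remez}
Let $y$ be real and tame. Along a subsequence there is a fixed $P$ such that, for
every $r\in[0,P)$, every matrix $A$ with $n$ columns and every dense
$B\subseteq r+P\BZ$,
\begin{equation}\label{eq:remez}
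\max_{k\in(r+P\BZ)\cap[0,2m)}\|Ay^{(k)}\|=O\Big(\max_{k\in B}\|Ay^{(k)}\|\Big).
\end{equation}
\end{lemma}
\begin{proof}
Call an angle $\omega$ \emph{slow} if $m\operatorname{dist}(\omega,2\pi\BZ)$ is
bounded, and \emph{fast} if it tends to infinity. By a diagonal argument, assume
that each fixed integer combination of the angles $\omega_i\doteq\arg z_i$ is slow
or fast. Choose $P$ such that $P(\omega_i-\omega_{i'})$ is slow whenever some
nonzero integer multiple of $\omega_i-\omega_{i'}$ is slow. Group the angles
$P\omega_i$ into clusters with slow differences, and pick representatives
$\psi_1,\dots,\psi_b$. For $c\ne c'$, every nonzero multiple of
$\psi_c-\psi_{c'}$ is then fast.

Suppose that \eqref{eq:remez} fails, and pass to a subsequence on which the ratio
of the two maxima tends to infinity. Projecting onto the direction of the vector
attaining the left maximum, we may assume that $A$ is a row. The sequence
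$F_j\doteq Ay^{(r+jP)}$, $0\le j<m'\doteq\lceil(2m-r)/P\rceil$, satisfies the
recurrence with roots $z_i^P=\exp(\ii\psi_c+\chi_i/m')$, where $c$ is the cluster
of $i$ and $\chi_i=O(1)$. Hence
\[
F_j=\sum_{c=1}^be^{\ii\psi_cj}f_c(j/m'),
\]
where $f_c$ solves the constant-coefficient differential equation whose
characteristic roots are the $\chi_i$ of cluster $c$. Scale $F$ so that the
initial data of all the $f_c$ together have norm one. Along a subsequence, the
$f_c$ converge uniformly on $[0,1]$ to analytic functions $\bar f_c$, not all zero.
In particular $F=O(1)$, so $F\to0$ uniformly on the indices that correspond to $B$.

Let $\mathbb Q$ be a subsequential weak limit of the law of
$(j/m',e^{\ii\psi_1j},\dots,e^{\ii\psi_bj})\in[0,1]\times\mathbb T^b$, where $j$ is
uniform. As $B$ is dense, the portmanteau theorem gives $\mathbb Q(Z)>0$ for
\[
Z\doteq\Big\{(t,\zeta):\sum\nolimits_c\zeta_c\bar f_c(t)=0\Big\}.
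\]
We show that $\mathbb Q(Z)=0$. Let $\mathcal L\subseteq\BZ^b$ be the group of those
$l$ for which $\sum_cl_c\psi_c$ is slow, and let $\mathcal G\subseteq\mathbb T^b$ be
its annihilator. For $l\notin\mathcal L$ and smooth $f$, summation by parts gives
$\int f(t)\zeta^l\,d\mathbb Q=0$. Hence $\mathbb Q$ is invariant under
$\zeta\mapsto g\zeta$ for $g\in\mathcal G$.

The coordinate characters $g\mapsto g_c$ are distinct on the identity component
$\mathcal G_0$. Otherwise $(g_c/g_{c'})^{[\mathcal G:\mathcal G_0]}=1$ on
$\mathcal G$, and by duality a nonzero multiple of $\psi_c-\psi_{c'}$ would be
slow. The first marginal of $\mathbb Q$ is Lebesgue measure, so almost surely some
$\bar f_c(t)\ne0$. For such $(t,\zeta)$, the function
$g\mapsto\sum_cg_c\zeta_c\bar f_c(t)$ is a nonzero trigonometric polynomial on the
torus $\mathcal G_0$, and its zero set has Haar measure zero. Invariance and
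Fubini's theorem give $\mathbb Q(Z)=0$, a contradiction.
\end{proof}

The next lemma is a stable form of Kronecker's description of Hankel matrices of
finite rank. We use Szemer\'edi's theorem \cite{szemeredi} in the counting form
given by the averaging argument of Varnavides \cite{varnavides}, see
\cite[Ch.~11]{taovu}: for all $\beta>0$ and $l\ge3$ there is $c>0$ such that, for
large $m$, every subset of $[0,m)$ with at least $\beta m$ elements contains at
least $cm^2$ increasing arithmetic progressions of length $l$.

\begin{lemma}\label{lem:tame}
Let $B\subseteq[0,m)$ be dense, with $s_k\le\tau$ on $B$. Then there are a real
tame $y$ and a dense $B'\subseteq B$ such that $\|u_k-y^{(k)}\|=O(\tau)$ on $B'$.
\end{lemma}
\begin{proof}
\emph{i) Gluing the fits}: Split $B$ into consecutive thirds $B^-,B^\circ,B^+$. By
Lemma~\ref{lem:agree}, for a large fixed $K$ there are $k^\pm\in B^\pm$, each of
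which $K$-agrees with at least three quarters of $B^\circ$. Let $\tilde B$ be the
dense set of elements of $B^\circ$ that $K$-agree with both. Define
$\tilde x_t\doteq u_{k^-}(t-k^-)$ for $k^-<t\le k^-+n$, and
$\tilde x_t\doteq u_{k^+}(t-k^+)$ for $k^-+n<t\le k^++n$, with zeros elsewhere. Then
$\|\tilde x^{(k)}-u_k\|\le4K\tau$ on $\tilde B$.

\emph{ii) An exact recurrence}: The set $\tilde B$ contains at least $cm^2$
progressions $k_0,k_0+h,\dots,k_0+(d+1)h$. A progression is determined by its first
two terms, so at most $cm^2/2$ of them have $|\tilde B\cap[k_0,k_0+h)|<cm/2$. Take
one of the others, and let $B'\doteq\tilde B\cap[k_0,k_0+h)$. Then
$h\ge|B'|\ge cm/2$. Lemma~\ref{lem:rec} applied to $\tilde x$ gives $x'$ with
$p(S^h)x'=0$ and
\begin{equation}\label{eq:xprime}
\|x'^{(k)}-u_k\|=O(\tau),\qquad k\in B'.
\end{equation}

\emph{iii) Floquet expansion}: The state
$\xi_t\doteq(x'_t,x'_{t+h},\dots,x'_{t+dh})\tr$ satisfies $\xi_{t+h}=G\xi_t$, where
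the companion matrix $G$ and its inverse are $O(1)$. Some ray from the origin makes
an angle of at least $\pi/(d+1)$ with every eigenvalue of $G$. Cutting the logarithm
along this ray, Cauchy's formula gives $G=e^H$ with $H=O(1)$. Indeed, the contour
can be kept away from the spectrum, and there Cramer's rule bounds the resolvent.
Since $e^{-tH/h}\xi_t$ has period $h$,
\[
\xi_t=\sum_{j=0}^{h-1}N_j^t\,b_j,\qquad N_j\doteq e^{2\pi\ii j/h}e^{H/h},
\]
for some $b_j\in\mathbb C^{d+1}$.

\emph{iv) Only boundedly many frequencies matter}: The matrix with columns $u_k$,
$k\in B'$, has rank at most $d$. The projector onto its row space thus has a
diagonal entry, say at $k_*$, of size at most $d/|B'|$. The corresponding column
$g$ satisfies
\[
u_{k_*}=\sum_{k\in B'}g_ku_k,\qquad\sum_kg_k^2\le d/|B'|,\qquad\sum_k|g_k|\le\sqrt d .
\]
By \eqref{eq:xprime}, $\|x'^{(k_*)}-\sum_kg_kx'^{(k)}\|=O(\tau)$. As $(d+1)h\le n$,
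this implies $\sum_{t=1}^h\|\xi_{t+k_*}-\sum_kg_k\xi_{t+k}\|^2=O(\tau^2)$. Put
$M_j\doteq\sum_kg_kN_j^{k-k_*}$. The matrices $e^{tH/h}$ are $O(1)$ for $t=O(n)$, and
the elements of $B'$ are distinct modulo $h$. Two applications of Parseval's
identity therefore give
\[
h\sum_j\|(I-M_j)b_j\|^2=O(\tau^2),\qquad
\sum_j\|M_j\|_F^2=O\Big(h\sum_kg_k^2\Big)=O(1).
\]
Hence $\mathcal J\doteq\{j:\|M_j\|>1/2\}$ has $O(1)$ elements, and
$h\sum_{j\notin\mathcal J}\|b_j\|^2=O(\tau^2)$. Let $y_t$ be the real part of the
first coordinate of $\sum_{j\in\mathcal J}N_j^tb_j$. This sequence is tame, and by
Parseval's identity $x'-y$ has norm $O(\tau)$ on $[1,2n]$. Together with
\eqref{eq:xprime}, this proves the lemma.
\end{proof}

\begin{lemma}[Inverse theorem]\label{lem:inverse}
Let $B,\tau,y,B'$ be as in Lemma~\ref{lem:tame}. Along a subsequence there are a
fixed $P$ for which \eqref{eq:remez} holds, and a fixed $\Lambda$ of period $P$,
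such that $|B\setminus\Lambda|=o(m)$ and
\begin{equation}\label{eq:inverse}
\|\Pi^\perp y^{(k)}\|=O(\tau)\qquad\text{for all }k\in\Lambda\cap[0,2m).
\end{equation}
\end{lemma}
\begin{proof}
Take $P$ from Lemma~\ref{lem:remez}, and assume that $|B\cap(r+P\BZ)|/m$ converges
for every $r$. Let $\Lambda$ be the union of the classes with a positive limit.
Then $|B\setminus\Lambda|=o(m)$.

For such a class, Lemma~\ref{lem:tame} applied to $B\cap(r+P\BZ)$ gives a tame $y'$
and a dense $B''\subseteq B\cap(r+P\BZ)$. Choose $k'\in B'$ and $k''\in B''$ that
$O(1)$-agree. Then $y-y'$ has norm $O(\tau)$ on the common time instants of these
two windows, which form an interval of length at least $m$. Being tame, $y-y'$ has
norm $O(\tau)$ on $[1,2n]$. Thus $\|\Pi^\perp y^{(k)}\|=O(\tau)$ on $B''$, and
\eqref{eq:remez} with $A=\Pi^\perp$ extends this to the whole class.
\end{proof}

\subsection{The upper bound}

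\begin{theorem}\label{thm:upper}
There are $n_0$, $P_0$ and $C$, depending only on $d$, $\kappa$ and $\alpha$, such
that under A2 the following hold for $n\ge n_0$.

(a) For every $\Gamma$, we have
$L_n\le C\big(\nu_n+\max_{P\le P_0}\mu_n(P\BZ)\big)$.

(b) For $\Gamma=\Phi$, we have $L_n\le C(1+\mu_{n,\alpha})$, where $\mu_{n,\alpha}$ is
the maximum of $\mu_n(\Lambda)$ over the sets of period at most $P_0$ and density at
least $\alpha$.

Under A3, the root mean square radius of $\mathcal E_n$ is therefore at most a
constant times $\sigma$ times the respective bound.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq:rad}. Suppose that (a) or (b) fails for
$n_0=P_0=C=i$, for every $i$. We obtain a sequence of instances and finite numbers
$\lambda<L_n$ such that $\nu_n=o(\lambda)$, and $\mu_n(\Lambda)=o(\lambda)$ for every
fixed $\Lambda$ of the kind considered in that part. By the definition of $L_n$,
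there are sequences $x$ for which
\[
B\doteq\{k\in[0,m):a_k>\lambda s_k\}
\]
has at least $q+1>\alpha m$ elements.

\emph{Part (a)}: By a diagonal argument, assume that $|B\cap\Lambda|/m$ converges for
every periodic $\Lambda$. There are countably many limits, so we can fix
$\beta\in(0,\alpha)$ different from all of them. Let $B_0$ consist of the
$\lfloor\beta m\rfloor$ elements of $B$ with the smallest $s_k$, and let
$\tau\doteq\max_{B_0}s_k$. Apply Lemmas~\ref{lem:tame} and~\ref{lem:inverse} to
$B_0$, obtaining $y,B',P,\Lambda$.

The limit of $|B\cap\Lambda|/m$ is at least $\beta$, and so it is larger than
$\beta$. Hence $(B\setminus B_0)\cap\Lambda$ is dense, and it contains a $k$ that
$O(1)$-agrees with some $k'\in B'$. Since $s_k\ge\tau$, the vector $u_k-y^{(k)}$ has
norm $O(s_k)$ on $I_{k-k'}$. By \eqref{eq:inverse} the same is true of
$u_k-\Pi y^{(k)}\in\CV$. Then A2 gives $\|u_k-\Pi y^{(k)}\|=O(s_k)$, and eventually
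\[
\|\Gamma\Phi^+y^{(k)}\|\ge a_k-O(\nu_ns_k)\ge a_k/2>\lambda\tau/2 .
\]
We may assume that the residue $r$ of $k$ modulo $P$ is fixed. Consider the indices
$l\in r+(P\BZ\cap[0,m))$. Apply \eqref{eq:remez}, with $A=\Gamma\Phi^+$, to the half of
them on which $\|\Gamma\Phi^+y^{(l)}\|$ is smallest. It follows that this norm is at
least $ca_k$ on the other half, for a fixed $c>0$. Substituting $S^ry$ in
\eqref{eq:mu} and using \eqref{eq:inverse}, we get $\mu_n(P\BZ)\ge c'\lambda$ for a
fixed $c'>0$. This is a contradiction.

\emph{Part (b)}: Now $\nu_n=1$, $\lambda\to\infty$ and $a_k=\|u_k\|$. Let
$K\doteq\lambda/(2\kappa)$. If $k,k'\in B$ $K$-agree, then by A2
\[
a_{k'}\le\kappa\big(a_k+\Delta(k,k')\big)\le\kappa a_k+(a_k+a_{k'})/2,
\]
so $a_k$ and $a_{k'}$ are within a factor $2\kappa+1$ of each other. By
Lemma~\ref{lem:agree}, some $k_1\in B$ $K$-agrees with all elements of a set
$B_0\subseteq B$ of size at least $\alpha m-o(m)$. On this set
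$s_k\le\tau\doteq(2\kappa+1)a_{k_1}/\lambda$.

Apply Lemmas~\ref{lem:tame} and~\ref{lem:inverse} to $B_0$. As
$|B_0\setminus\Lambda|=o(m)$, the density of $\Lambda$ is at least $\alpha$. On the
dense set $B'\cap\Lambda$ we have
$\|\Pi y^{(k)}\|\ge a_k-O(\tau)\ge c\lambda\tau>0$. With \eqref{eq:inverse}, this gives
$\mu_n(\Lambda)\ge c'\lambda$, again a contradiction.
\end{proof}

\section{Optimality and Excitation Conditions}
In this section we show that every valid method has to pay the mimicry index.

\subsection{The lower bound}
Let $\BP_\theta$ refer to the parameter $\theta^*=\theta$ and to i.i.d.\
$\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

\begin{theorem}\label{thm:lower}
Assume A2. Let $\Lambda$ have period $P$ and density $a$, and suppose that
$\Lambda=P\BZ$ or $\Gamma=\Phi$. For every $\eta>0$ there are $n_0$ and $c>0$,
depending only on $d,\kappa,P,\eta$, such that for $n\ge n_0$ every $\alpha$-valid
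region $\mathcal D$ satisfies
\begin{equation}\label{eq:lower}
\sup_\theta\BP_\theta\big(\rad(\mathcal D)>r\big)\ge1-\frac\alpha a-\eta
\qquad\text{for all }r<c\,\sigma\big(\nu_n+\mu_n(\Lambda)\big).
\end{equation}
\end{theorem}
\begin{proof}
All constants in this proof depend only on $d,\kappa,P,\eta$. As $a\ge1/P$, we can
fix $\delta\in(0,a)$ with $\alpha/(a-\delta)+2\delta\le\alpha/a+\eta$. Recall that the
total variation distance of $\mathcal N(v,\sigma^2I)$ and $\mathcal N(v',\sigma^2I)$ is
at most $\|v-v'\|/\sigma$.

\emph{i) The LS term}: Take $\theta$ with $\|\Phi\theta\|=\delta\sigma$ and
$\|\Gamma\theta\|=\delta\sigma\nu_n$. Validity at the parameter zero gives
$\BP_\theta(0\in\mathcal D)\ge1-\alpha-\delta$. This proves the inequality for
$r<\delta\sigma\nu_n$. It remains to prove it for $r<c\sigma w$, for every finite $w$
with $C_0\nu_n\le w<\mu_n(\Lambda)$, where $C_0$ is a large constant.

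\emph{ii) Prolonging the mimicking signal}: Write $\Lambda_m\doteq\Lambda\cap[0,m)$.
By \eqref{eq:mu}, there is a $y$ with
\[
\sum_{k\in\Lambda_m}\|\Pi^\perp y^{(k)}\|^2\le m,\qquad
\sum_{k\in\Lambda_m}\|\Gamma\Phi^+y^{(k)}\|^2\ge w^2m .
\]
Let $h\doteq P\lfloor m/((d+2)P)\rfloor$. The progressions $\{k_0+jh\}_{j=0}^{d+1}$ with
$k_0\in\Lambda\cap[0,h)$ are at least $h/P$ disjoint subsets of $\Lambda_m$. One of them
therefore satisfies the condition of Lemma~\ref{lem:rec} for $y$, with $\tau=O(1)$. Let
$x'$ be the resulting sequence, and put
\[
F_k\doteq\Pi^\perp x'^{(k)},\qquad G_k\doteq\Gamma\Phi^+x'^{(k)},\qquad
N\doteq P\lceil n/\delta\rceil .
\]
Both $F$ and $G$ are annihilated by $p(S^h)$. For $k\in[k_0,k_0+(d+1)h]$ we have
$\|F_k\|\le\|\Pi^\perp y^{(k)}\|+O(1)$. Hence Lemma~\ref{lem:prop} gives
\begin{equation}\label{eq:F}
\sum_{k\in\Lambda\cap[0,N+m)}\|F_k\|^2=O(m).
\end{equation}
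For $k\in\Lambda_m$, the vector $y^{(k)}-x'^{(k)}$ has norm $O(1)$ on $I_{k-k_0}$. So, by A2,
\[
\|\Pi(y^{(k)}-x'^{(k)})\|\le\kappa\big(O(1)+\|\Pi^\perp y^{(k)}\|+\|F_k\|\big).
\]
If $C_0$ is large, the triangle inequality now yields
\begin{equation}\label{eq:G}
\sum_{k\in\Lambda_m}\|G_k\|^2\ge\big(w-O(\nu_n)\big)^2m\ge w^2m/4 .
\end{equation}

\emph{iii) Equalizing the windows}: Let $l\doteq(d+1)h/P$ and
$X\doteq l^{-1/2}\sum_{j=0}^{l-1}g_jS^{jP}x'$, with i.i.d.\ standard normal $g_j$. We
claim that for every $k\in\Lambda\cap[0,N)$,
\begin{equation}\label{eq:X}
\BE\|\Pi^\perp X^{(k)}\|^2=O(1),\qquad
\BE\|\Gamma\Phi^+X^{(k)}\|^2=\frac1l\sum_{j=0}^{l-1}\|G_{k+jP}\|^2\ge c_1w^2 .
\end{equation}
The first bound follows from \eqref{eq:F}. If $\Lambda=P\BZ$, the second follows from
\eqref{eq:G} and Lemma~\ref{lem:prop} with $I=[k,k+(d+1)h)$. If $\Gamma=\Phi$, then by
\eqref{eq:G} some window of $x'$ with index in $\Lambda_m$ has norm at least $w/2$. By
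Lemma~\ref{lem:prop} applied to $x'$, all windows with indices in $[0,N+m)$ have norm at
least a constant times $w$. The second bound then follows from
$\|G_k\|^2=\|x'^{(k)}\|^2-\|F_k\|^2$, \eqref{eq:F} and $w\ge C_0$.

The vector $\Gamma\Phi^+X^{(k)}$ is Gaussian, and its covariance has rank at most $d$. It
has variance at least $c_1w^2/d$ in some direction, so
\begin{equation}\label{eq:ball}
\BP\big(\|\Gamma\Phi^+X^{(k)}\|\le c_2w\big)\le\delta,\qquad
c_2\doteq\delta\sqrt{c_1/d}.
\end{equation}

\emph{iv) A stationary noise}: Repeat $X_1,\dots,X_N$ periodically, and shift the result by
an independent uniform $K\in[0,N)$. This gives a stationary process $Z$. The event
$E\doteq\{K\in\Lambda,\ K\le N-n\}$ has probability at least $a-\delta$, and on it
$Z^{(0)}=X^{(K)}$. Let $\theta^*=0$, and let the noise be $c_3\sigma Z$ plus independent
i.i.d.\ $\mathcal N(0,\sigma^2)$ variables. This noise satisfies A1.

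Put $\vartheta\doteq c_3\sigma\Phi^+X^{(K)}$. On $E$, the conditional law of $Y$ given
$(X,K)$ is within $c_3\|\Pi^\perp X^{(K)}\|$ of $\BP_\vartheta$ in total variation. By
\eqref{eq:X}, we can fix $c_3>0$ so that the mean of this distance given $E$ is at most
$\delta$.

Let $r<c_2c_3\sigma w$ and $b\doteq\inf_\theta\BP_\theta(\rad(\mathcal D)\le r)$. By
\eqref{eq:ball}, $\|\Gamma\vartheta\|>r$ with probability at least $1-\delta$ given $E$.
In that case $\BP_\vartheta(0\notin\mathcal D)\ge b$. Validity now gives
\[
\alpha\ge\BP(0\notin\mathcal D)\ge(a-\delta)(b-2\delta).
\]
Thus $b\le\alpha/a+\eta$, as claimed.
\end{proof}

\subsection{The optimal radius and consistency}
Let $\mathcal R_n(\alpha)$ be the infimum, over all $\alpha$-valid regions, of the
worst-case root mean square radius over all $\theta^*$ and all noises satisfying A1 and
A3. The competing regions may use the value of $\sigma$.

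\begin{corollary}\label{cor:minimax}
Assume A2, and let $\Gamma=\Phi$ and $0<\alpha'<\alpha$. For $n\ge n_0$,
\[
\mathcal R_n(\alpha)\le C\sigma(1+\mu_{n,\alpha}),\qquad
\mathcal R_n(\alpha')\ge c\,\sigma(1+\mu_{n,\alpha}),
\]
where $n_0,c,C$ depend only on $d,\kappa,\alpha,\alpha'$. If $\alpha$ is not a fraction with
denominator at most $P_0$, in particular if it is irrational, we can take $\alpha'=\alpha$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b). In both cases, the finitely many sets in
the definition of $\mu_{n,\alpha}$ have density larger than $\alpha'$. For small $\eta$, the
probability in \eqref{eq:lower} at level $\alpha'$ is thus bounded away from zero for each
of them.
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that A2 holds for all large $n$ with the same $\kappa$. The following are equivalent.

(i) For every $\alpha$, there are $\alpha$-valid regions whose radius tends to zero in
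probability under white Gaussian noise, uniformly in $\theta^*$.

(ii) For every $\alpha$, $\BE\,\rad(\mathcal E_n)^2\to0$ whenever A3 holds with a fixed $\sigma$.

(iii) We have $\nu_n\to0$, and $\mu_n(P\BZ)\to0$ for every $P\ge1$.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper}(a) shows that (iii) implies (ii). The law of $\rad(\mathcal E_n)$
does not depend on $\theta^*$, so (ii) implies (i). Theorem~\ref{thm:lower} with
$\alpha=1/(4P)$ and $\eta=1/4$ shows that (i) implies (iii).
\end{proof}

The condition $\nu_n\to0$ is the classical one for the consistency of LS under white noise.
The rest of (iii) is exactly what coverage under all stationary noises adds to it.

\subsection{Quasi-stationary regressors}
Suppose that $\frac1n\sum_{t\in I_k}\varphi_{t+k}\varphi_t\tr$ converges for every $k$, with a
positive definite limit for $k=0$. Then A2 holds for large $n$, with $m=\lfloor n/4\rfloor$ and
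$\kappa=5$. Call a periodic set $\Lambda\ni0$ \emph{resonant} if there are $\theta\ne0$ and
vectors $\theta_k$ such that
\begin{equation}\label{eq:res}
\frac1n\sum_{t\in I_k}(\varphi_{t+k}\tr\theta-\varphi_t\tr\theta_k)^2\to0
\qquad\text{for all }k\in\Lambda .
\end{equation}
Let $\alpha^*$ be the supremum of the densities of resonant sets, or zero if there are none.

\begin{corollary}\label{cor:qs}
If $\alpha>\alpha^*$, then under A3 the ellipsoid $\mathcal E_n$ with $\Gamma=\Phi$ has root mean
square Euclidean radius $O(\sigma/\sqrt n)$. If $\alpha<\alpha^*$ and the regressors are finite
sums of sinusoids, then for every $b<1-\alpha/\alpha^*$ and all large $n$, every $\alpha$-valid
region satisfies $\sup_\theta\BP_\theta(\rad(\mathcal D)>r)\ge b$ for all $r<\infty$.
\end{corollary}
\begin{proof}
For sums of sinusoids, \eqref{eq:res} forces $\varphi_{t+k}\tr\theta=\varphi_t\tr\theta_k$ for all
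$t$. Taking $y_t=\varphi_t\tr\theta$ shows that $\mu_n(\Lambda)=\infty$ for resonant $\Lambda$, and
Theorem~\ref{thm:lower} gives the second claim.

For the first claim, by Theorem~\ref{thm:upper}(b) it suffices to show that a periodic $\Lambda$
with $\mu_n(\Lambda)\to\infty$ along a subsequence has a resonant translate. Let $P$ be its
period, and fix $r\in\Lambda$ and $H\ge P$. Cover $[0,m)$ by subintervals of length $4H$, with each
point in at most two of them. For one of these, say $I$, the ratio in \eqref{eq:mu} restricted to
$\Lambda\cap I$ also tends to infinity. Scale $y$ so that
$\max_{\Lambda\cap I}\|\Pi y^{(k)}\|=\sqrt n$.

On $\Lambda\cap I$, the residuals then have norm $o(\sqrt n)$ and the fitted parameters are
bounded. The fitted signals agree up to $o(\sqrt n)$ on their overlaps, so they all have norm
$(1+o(1))\sqrt n$. Choose $k_0\in r+P\BZ$ with $[k_0-H,k_0+H]\subseteq I$. A limit point
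$\theta\ne0$ of $\Phi^+y^{(k_0)}$ satisfies \eqref{eq:res} for all $k\in\Lambda-r$ with $|k|\le H$.
The vectors $\theta$ with this property form a subspace, which decreases with $H$ and is never
trivial. The intersection of these subspaces is thus nontrivial, and $\Lambda-r$ is resonant.
\end{proof}

\section{Examples}
We now evaluate the conditions for some standard experiments. The first two examples concern the
FIR regressor $\varphi_t=(U_{t-1},\dots,U_{t-d})\tr$.

\emph{Periodic inputs}: Let $U$ have period $N\ge d$ and contain all $N$ harmonics, as a
maximum-length binary sequence does. Its $N$ shifts are linearly independent. Hence
\eqref{eq:res} holds at lag $k$ if and only if the support of $\theta$, moved by $-k$, lies in $[d]$
modulo $N$. This allows at most $d$ residues $k$, and exactly $d$ for a coordinate vector. Therefore
\[
\alpha^*=d/N .
\]
For $d=10$ and $N=127$, the $90\%$ regions shrink at the rate $n^{-1/2}$. No $95\%$ region that is
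valid for all stationary noises can be consistent, however many periods are recorded.

\emph{Multisines and broadband inputs}: Let $U$ be quasi-stationary and persistently exciting of
order $d$. In $L^2$ of its spectral measure, model outputs are polynomials
$\sum_{j=1}^d\theta_je^{-\ii j\omega}$, and the shift is multiplication by $e^{\ii\omega}$. A resonant
set of period $P$ yields a nonzero complex subspace of such polynomials that is invariant under
multiplication by $e^{\ii P\omega}$. This subspace contains an eigenfunction, which vanishes on the
spectrum outside a set $\{\omega:e^{\ii P\omega}=z\}$ and has at most $d-1$ zeros. So $\alpha^*=0$ if
the spectrum has at least $d$ points outside every such set. This covers every infinite spectrum.
It also covers multisines with at least $d+1$ lines in $(-\pi,\pi]$, no two of which differ by a
rational multiple of $2\pi$. A multisine with exactly $d$ lines is still persistently exciting, but
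its model outputs form a shift-invariant space, so $\alpha^*=1$.

\emph{Trends and steps}: Let $\Gamma=(0,1)$ and $m=\lfloor n/4\rfloor$. For $\varphi_t=(1,t)\tr$, the
signal $y_t=t$ gives $\mu_n(\BZ)=\infty$, so the slope has no consistent interval at any level. Now
let $n$ be even and $\varphi_t=(1,\mathbb I(t>n/2))\tr$, for which $\nu_n=2/\sqrt n$. Let $b_k$ be the
jump fitted to $y^{(k)}$. On the overlap of two windows, the difference of the fitted signals is
constant on two intervals of length at least $|k-k'|$, with values that differ by $|b_k|$. Hence
\[
|k-k'|\,b_k^2/2\le\big(\|\Pi^\perp y^{(k)}\|+\|\Pi^\perp y^{(k')}\|\big)^2 .
\]
Summing over $k,k'\in P\BZ\cap[0,m)$ gives $\mu_n(P\BZ)=O(n^{-1/2})$. The height of a step thus has
valid intervals of length $O(\sigma/\sqrt n)$ at every level, although the intercept has none.

\section{Conclusions}
We have characterized the regressors that allow finite-sample inference when the noise is only known
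to be stationary. Beyond the classical LS term, the only obstruction is a signal that imitates a
model output from a periodic set of starting times, and its strength is the generalized eigenvalue
\eqref{eq:mu}. The RSS ellipsoid attains the resulting bound without knowing the noise level.

Some limitations remain. The constants $C$ and $P_0$ of Theorem~\ref{thm:upper} come from a
compactness argument and are not explicit. We also have no efficient algorithm for the exact value
of $L_n$. The RSS indicator and the explicit ellipsoid after Theorem~\ref{thm:eoa} need none of these
quantities. Finally, for general $\Gamma$ our bounds match when all confidence levels are considered
together, and a level-by-level formula is left open.

\end{document}
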